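# A Short Convergence Proof for the Diagonal Bundle Method with Convex and Concave Updates, under Safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmitsa, Gaudioso and Joki state that every accumulation point of their splitting metrics diagonal bundle method is stationary. We give a short, self-contained proof of a corrected form of this theorem. For convex objectives no correction is needed. For nonconvex locally Lipschitz objectives we assume a positive distance parameter, the usual safeguard against short serious steps, and a null step parameter of at most 1/2. The conclusion then holds unless the run ends in an infinite string of concave null steps, which a one-line change of the algorithm excludes. The proof rests on one linear inequality that is preserved by aggregation. Smooth examples in one variable show that none of these restrictions can be dropped. In particular, the theorem as originally printed is false.

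**Keywords:** Nondifferentiable optimization; bundle methods; subgradient aggregation; global convergence

**AMS Subject Classification:** 65K05; 90C26; 49J52

## 1. Introduction

Bundle methods are a standard tool of nonsmooth optimization. They address the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n, \tag{P}
$$

where $f$ is locally Lipschitz continuous and one subgradient is available at each point. When $n$ is large, it is important to store only a few subgradients.

The variable metric bundle method of Vlček and Lukšan [9] works with three subgradients at a time. So do its descendants, the limited memory bundle method [3] and the diagonal bundle method [4]. The *splitting metrics diagonal bundle method* (SMDB) of Karmitsa, Gaudioso and Joki [5] adds a second, "concave" metric, which is used after a negative linearization error. The main theorem of [5], Theorem 4.8, asserts that every accumulation point of the SMDB is stationary if $f$ is semismooth and has bounded level sets.

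The convergence analysis of these methods follows the pattern of Kiwiel [6] and of [9]. The aggregate subgradient is expanded as a convex combination of past subgradients, and an auxiliary aggregate distance is carried along. Carathéodory's theorem shortens the combinations, and one passes to the limit in all their terms. In [5] the analysis takes six lemmas and two theorems, and five of the proofs are referred, wholly or partly, to [9].

In this paper we replace that machinery by one observation. Near a nonstationary point, all pairs consisting of a subgradient and its locality measure lie in a fixed half-space of $\mathbb R^{n+1}$ that excludes the origin. Aggregation cannot leave a half-space. Hence the stopping parameter is bounded away from zero near that point, and neither serious steps nor null steps can sustain such a bound. The argument needs no expansion of the aggregate, no auxiliary distance and no Carathéodory theorem. It also covers convex $f$ with distance parameter zero, where the auxiliary distance gives no information.

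We do not prove Theorem 4.8 of [5] verbatim for nonconvex $f$, because in that form it is false. We prove the following.

* For convex $f$ the theorem holds as printed.
* For locally Lipschitz $f$, assume that the distance parameter $\gamma$ is positive, that the line search has the safeguard of [9], and that the null step parameter satisfies $\varepsilon_R\le 1/2$. Then every accumulation point is stationary, unless all iterations from some point on are concave null steps. Capping the number of consecutive concave directions removes this exception.
* None of the three assumptions can be dropped, and the exception does occur.

The first two assumptions are surely intended in [5]. The third is narrower than the range $\varepsilon_R<1$ allowed there. The exception is a defect of the algorithm itself. All our statements about [5] concern the manuscript of April 2017.

Several ingredients are classical. Uniform separation of the subgradients near a nonstationary point underlies descent methods of Goldstein type [2]; see [7, Lemma 2.6]. Our step is to separate the pairs, so that subgradients from distant trial points are covered too. The estimate for null steps goes back to Wolfe [10]; see also [6, 9] and [7, Lemma 3.30]. The line search argument is that of [6, 8, 9].

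Section 2 fixes the notation and Section 3 recalls the method. Section 4 contains the convergence proof, Section 5 the counterexamples, and Section 6 the conclusions.

## 2. Notations and Background

The Euclidean norm is $\|\cdot\|$, and $\|\xi\|_D^2=\xi^\top D\xi$ for a positive definite matrix $D$. The Clarke subdifferential of a locally Lipschitz function $f$ is $\partial f$, and $x$ is *stationary* if $0\in\partial f(x)$. We use only the following facts about it [1, Propositions 2.1.2, 2.1.5 and 2.2.7].

* Each set $\partial f(x)$ is nonempty, convex and compact.
* The map $\partial f$ is bounded on bounded sets and has a closed graph.
* If $f$ is convex, then $\xi\in\partial f(x)$ if and only if $f(z)\ge f(x)+\xi^\top(z-x)$ for all $z$.

As in [5], we call $f$ *semismooth* if, for all $z$ and $d$, the directional derivative $f'(z;d)$ exists and $d^\top\xi^j\to f'(z;d)$ whenever $\tau_j\downarrow0$ and $\xi^j\in\partial f(z+\tau_jd)$. This property is needed only to make the line search finite.

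## 3. Splitting Metrics Diagonal Bundle Method

We recall the method of [5], keeping its step numbers.

**Linearization error.** For $\xi\in\partial f(y)$, the linearization error and the locality measure at $x$ are

$$
\alpha(x,y,\xi)=f(x)-f(y)+\xi^\top(y-x),\qquad
\beta(x,y,\xi)=\max\{|\alpha(x,y,\xi)|,\ \gamma\|y-x\|^2\}.
$$

**Matrix updating.** The method keeps two diagonal matrices. An update gives $D_k^+$ diagonal entries in $[\mu_{\min},\mu_{\max}]$, and $D_k^-$ diagonal entries in $[-\mu_{\max},-\mu_{\min}]$. Initially $D_1^+=I$. With $\mu=\min\{1,\mu_{\min}\}$ and $\nu=\max\{1,\mu_{\max}\}$ we therefore have

$$
\mu I\preceq D_k^+\preceq\nu I,\qquad \|D_k^-\|\le\nu. \tag{1}
$$

The convergence proof uses nothing else about the update formulas. For the examples we need the case $n=1$. There an update of $D^+$ gives the point of $[\mu_{\min},\mu_{\max}]$ nearest to $\sum s^2/\sum su$, provided that the denominator is positive. The sums run over the stored convex correction pairs $(s,u)$.

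**Serious and null steps.** A *trial with step $t$* consists of $y_{k+1}=x_k+td_k$, a subgradient $\xi_{k+1}\in\partial f(y_{k+1})$, and $\beta_{k+1}=\beta(x_k,y_{k+1},\xi_{k+1})$. The serious step test and the null step test are

$$
f(y_{k+1})\le f(x_k)-\varepsilon_L\,t\,w_k, \tag{2}
$$

$$
\beta_{k+1}-d_k^\top\xi_{k+1}\le\varepsilon_R\,w_k. \tag{3}
$$

We write $t_k$ for the step finally accepted in iteration $k$.

**Aggregation.** Let $m$ be the first iteration after the latest serious step, so that $x_m=x_k$ and $\xi_m\in\partial f(x_k)$. At a null step the method minimizes

$$
\varphi_k(\lambda_1,\lambda_2,\lambda_3)=\|\lambda_1\xi_m+\lambda_2\xi_{k+1}+\lambda_3\tilde\xi_k\|_{D_k^+}^2+2(\lambda_2\beta_{k+1}+\lambda_3\tilde\beta_k)
$$

over $\lambda_i\ge0$ with $\lambda_1+\lambda_2+\lambda_3=1$. With the minimizing multipliers it sets

$$
(\tilde\xi_{k+1},\tilde\beta_{k+1})=\lambda_1(\xi_m,0)+\lambda_2(\xi_{k+1},\beta_{k+1})+\lambda_3(\tilde\xi_k,\tilde\beta_k). \tag{4}
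$$

**Algorithm 3.1.**

*Data:* $\varepsilon_L\in(0,1/2)$, $\varepsilon_R\in(\varepsilon_L,1)$, $t_I\in[1/2,1)$, $\gamma\ge0$ (with $\gamma=0$ for convex $f$), $\varepsilon\ge0$, and $\mu_{\max}>\mu_{\min}>0$.

* **Step 0.** Choose $x_1$ and $\xi_1\in\partial f(x_1)$. Set $D_1^+=I$ and $k=1$.
* **Step 1.** Set $m=k$ and $(\tilde\xi_k,\tilde\beta_k)=(\xi_k,0)$.
* **Step 2** (*convex direction*). Set $d_k=-D_k^+\tilde\xi_k$.
* **Step 3.** Set $w_k=\|\tilde\xi_k\|_{D_k^+}^2+2\tilde\beta_k$. Stop if $w_k\le\varepsilon$.
* **Step 4.** Make the trial with $t=1$ and set $\alpha_{k+1}=\alpha(x_k,y_{k+1},\xi_{k+1})$. Store $(s,u)=(d_k,\xi_{k+1}-\xi_m)$ as a convex pair if $\alpha_{k+1}\ge0$, and as a concave pair otherwise.
* **Step 5.** If (2) holds, take a *serious step*: set $x_{k+1}=y_{k+1}$, obtain $D_{k+1}^+$ by an update, increase $k$, and go to Step 1.
* **Step 6.** If (3) holds, go to Step 8.
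* **Step 7** (*line search*). Find a trial with $t\in(0,t_I]$ that is accepted either by (2) or by (3). In the first case take a serious step as in Step 5.
* **Step 8.** Compute $(\tilde\xi_{k+1},\tilde\beta_{k+1})$ by (4).
* **Step 9** (*null step*). Set $x_{k+1}=x_k$.
  * **9a.** If $\alpha_{k+1}\ge0$ and $k=m$, obtain $D_{k+1}^+$ by an update, increase $k$, and go to Step 2.
  * **9b.** If $\alpha_{k+1}\ge0$ and $k>m$, set $D_{k+1}^+=D_k^+$, increase $k$, and go to Step 2.
  * **9c** (*concave null step*). If $\alpha_{k+1}<0$, set $D_{k+1}^+=D_k^+$, obtain $D_{k+1}^-$ by an update, increase $k$, and go to Step 10.
* **Step 10** (*concave direction*). Choose $p\in(0,1)$, set $d_k=-(pD_k^++(1-p)D_k^-)\tilde\xi_k$, and go to Step 3.

*Remark 1.* Step 10 of [5] asks for the smallest $p$ that makes the matrix positive definite. These values of $p$ form an open interval, so the infimum can only be approximated. Our convergence results hold for every choice of $p$. Also, the stopping test is printed in [5] as $w_k<\varepsilon$, but the analysis there reads it as $w_k=0$ when $\varepsilon=0$. We have written it accordingly.

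The *capped SMDB* is Algorithm 3.1 with one change. An integer $N\ge1$ is fixed, and Step 9c goes to Step 2 instead of Step 10 whenever the last $N$ directions all came from Step 10.

## 4. Global Convergence

We work under the following assumptions.

**Assumption 1.** The function $f$ is locally Lipschitz continuous, and either $\gamma>0$ or $f$ is convex.

**Assumption 2.** There are constants $t_{\min}\in(0,t_I]$ and $\varepsilon_A>0$ such that every serious step satisfies $t_k\ge t_{\min}$ or $\beta_{k+1}>\varepsilon_Aw_k$.

**Assumption 3.** $\varepsilon_R\le1/2$.

*Remark 2.* Assumption 2 is the acceptance rule of the line search of [9], to which [5] refers for Step 7. It is automatic in Step 5, where $t_k=1$. We consider runs in which every line search returns a step. Proposition 4.6 shows that, for semismooth $f$, this can be arranged together with Assumption 2.

After a bound on the generated vectors (Lemma 4.1), we show that $w_k$ stays away from zero near a nonstationary point (Lemma 4.2). We then show that it cannot do so near an accumulation point if Step 2 is executed infinitely often (Lemma 4.3). Theorem 4.4 follows at once. The lemmas do not depend on how Step 9 chooses between Steps 2 and 10, so they also apply to the capped SMDB. We write

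$$
\mathcal K(\bar x,r)=\{k:\ \|x_k-\bar x\|\le r\}.
$$

**Lemma 4.1.** *Let $f$ be locally Lipschitz, $\bar x\in\mathbb R^n$ and $r>0$. The vectors $\xi_m$, $\tilde\xi_k$, $d_k$ and $\xi_{k+1}$ of iteration $k$ are bounded uniformly over $k\in\mathcal K(\bar x,r)$.*

*Proof.* The vectors $\xi_m\in\partial f(x_k)$ are bounded. Either $\tilde\xi_k=\xi_m$, or $k>m$ and

$$
\mu\|\tilde\xi_k\|^2\le\min\varphi_{k-1}\le\varphi_{k-1}(1,0,0)\le\nu\|\xi_m\|^2 .
$$

By (1), $\|d_k\|\le\nu\|\tilde\xi_k\|$. Thus the points $y_{k+1}$ are bounded, and so are their subgradients. ∎

**Lemma 4.2.** *Let Assumption 1 hold and let $0\notin\partial f(\bar x)$. Then there are $r,\delta>0$ such that $w_k\ge\delta$ for all $k\in\mathcal K(\bar x,r)$.*

*Proof.* By separation, there is a vector $v$ with $v^\top\xi>1$ for all $\xi\in\partial f(\bar x)$. Let $L$ be the bound of Lemma 4.1 on $\mathcal K(\bar x,1)$. We claim that, for some integer $M\ge1$,

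$$
v^\top\xi+M\beta(x,y,\xi)\ge1\quad\text{whenever}\quad\|x-\bar x\|\le1/M,\ \ \xi\in\partial f(y),\ \ \|\xi\|\le L. \tag{5}
$$

Otherwise, for each $M=j$ there is a violating triple $(x^j,y^j,\xi^j)$. Then $x^j\to\bar x$ and $\beta^j:=\beta(x^j,y^j,\xi^j)\le(1+L\|v\|)/j\to0$. Along a subsequence, $\xi^j\to\bar\xi$ with $v^\top\bar\xi\le1$. If $\gamma>0$, then $y^j\to\bar x$, and $\bar\xi\in\partial f(\bar x)$ because the graph is closed. If $f$ is convex, the same inclusion follows by taking limits in

$$
f(z)\ge f(y^j)+(\xi^j)^\top(z-y^j)\ge f(x^j)+(\xi^j)^\top(z-x^j)-\beta^j .
$$

This contradicts the choice of $v$ and proves (5).

Now let $k\in\mathcal K(\bar x,1/M)$. Since $x_m=\dots=x_k$, inequality (5) places $(\xi_m,0)$ and all the pairs $(\xi_{i+1},\beta_{i+1})$, $m\le i<k$, in the half-space $\{(\xi,\beta): v^\top\xi+M\beta\ge1\}$. By (4), the aggregate pair lies there too. Hence

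$$
1\le v^\top\tilde\xi_k+M\tilde\beta_k\le\|v\|\sqrt{w_k/\mu}+Mw_k/2,
$$

which bounds $w_k$ away from zero. ∎

**Lemma 4.3.** *Let Assumptions 1–3 hold, let Step 2 be executed infinitely often, and let $\bar x$ be an accumulation point of $(x_k)$. Then $\inf\{w_k:k\in\mathcal K(\bar x,r)\}=0$ for every $r>0$.*

*Proof.* Suppose that $w_k\ge\delta>0$ on the infinite set $\mathcal K=\mathcal K(\bar x,r)$. The sequence $(f(x_k))$ is nonincreasing, so it converges to $f(\bar x)$.

*Serious steps.* At a serious step $k\in\mathcal K$, test (2) gives $\varepsilon_L\delta t_k\le f(x_k)-f(x_{k+1})$. If there were infinitely many such steps, then $t_k\to0$ along them. By Lemma 4.1, also $y_{k+1}-x_k\to0$ and $\beta_{k+1}\to0$, contrary to Assumption 2. So every large $k\in\mathcal K$ is a null step, and then $k+1\in\mathcal K$. Therefore all large $k$ belong to $\mathcal K$ and are null steps.

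*Null steps.* Let $m$ have its final value. For $k>m$ the matrix $D_k^+=D$ is constant, so

$$
w_{k+1}=\min\varphi_k\le\varphi_k(0,0,1)=w_k .
$$

Thus $w_k\downarrow\bar w\ge\delta$. Let $\mathcal J$ be the infinite set of $k>m$ with $d_k=-D\tilde\xi_k$. For $k\in\mathcal J$, test (3) and Assumption 3 give

$$
2(\tilde\xi_k^\top D\xi_{k+1}+\beta_{k+1})\le w_k=\|\tilde\xi_k\|_D^2+2\tilde\beta_k .
$$

Hence, for every $\lambda\in(0,1]$,

$$
\begin{aligned}
w_{k+1}&\le\varphi_k(0,\lambda,1-\lambda)\\
&=w_k+2\lambda\big(\tilde\xi_k^\top D\xi_{k+1}+\beta_{k+1}-\|\tilde\xi_k\|_D^2-\tilde\beta_k\big)+\lambda^2\|\xi_{k+1}-\tilde\xi_k\|_D^2\\
&\le w_k-\lambda\|\tilde\xi_k\|_D^2+C\lambda^2,
\end{aligned}
$$

where $C$ is a constant supplied by Lemma 4.1. So $\limsup_{k\in\mathcal J}\|\tilde\xi_k\|_D^2\le C\lambda$ for every $\lambda$. Consequently $\tilde\xi_k\to0$ and $2\tilde\beta_k\to\bar w$ along $\mathcal J$. Taking limits along $\mathcal J$ in $w_{k+1}\le\varphi_k(\lambda,0,1-\lambda)$ now yields

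$$
\bar w\le\lambda^2\|\xi_m\|_D^2+(1-\lambda)\bar w .
$$

Thus $\bar w\le\lambda\|\xi_m\|_D^2$ for every $\lambda\in(0,1]$, which contradicts $\bar w\ge\delta$. ∎

**Theorem 4.4.** *Let Assumptions 1–3 hold and let $\varepsilon=0$.*

1. *If Algorithm 3.1 stops at iteration $k$, then $x_k$ is stationary.*
2. *If it does not stop, then every accumulation point of $(x_k)$ is stationary, unless all but finitely many iterations are concave null steps.*

*Proof.* In the first case $w_k=0$, and Lemma 4.2 applies with $\bar x=x_k$. In the second case, every iteration other than a concave null step is followed by Step 2. If there are infinitely many such iterations, a nonstationary accumulation point would make Lemmas 4.2 and 4.3 contradict each other. ∎

**Corollary 4.5.** *Consider either*

* (a) *Algorithm 3.1 for a convex $f$, with $\gamma=0$ and any $\varepsilon_R\in(\varepsilon_L,1)$, or*
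* (b) *the capped SMDB under Assumptions 1–3.*

*If $\varepsilon=0$, then the method either stops at a stationary point or generates a sequence all of whose accumulation points are stationary. If $\varepsilon>0$ and the level set $\{x:f(x)\le f(x_1)\}$ is bounded, then the method stops after finitely many iterations.*

*Proof.* In case (a), the trial with $t=1$ has $\beta_{k+1}=\alpha_{k+1}\ge0$. If it fails (2), then

$$
\beta_{k+1}-d_k^\top\xi_{k+1}=f(x_k)-f(y_{k+1})<\varepsilon_Lw_k .
$$

So Steps 7 and 9c never occur, and the run is the same as with $\varepsilon_R=1/2$. We may therefore use Assumptions 1–3 in both cases. In both cases an infinite run executes Step 2 infinitely often, so the proof of Theorem 4.4 gives the first claim. An infinite run in a bounded level set has an accumulation point, and Lemma 4.3 then rules out $w_k>\varepsilon>0$ for all $k$. ∎

The convergence proof is complete. For completeness, we include the classical reason why Step 7 can be carried out.

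**Proposition 4.6.** *Let $f$ be locally Lipschitz and semismooth, and let $t_{\min}\in(0,t_I]$ and $0<\varepsilon_A<\varepsilon_R-\varepsilon_L$. In Step 7, bisection finds after finitely many trials either a null step or a serious step that satisfies Assumption 2.*

*Proof.* Here $w_k>0$. Fix $c\in(\varepsilon_L,\varepsilon_R-\varepsilon_A)$ and put

$$
h(t)=f(x_k+td_k)-f(x_k)+ctw_k .
$$

If $h(t_I)\le0$, then $t_I$ is a suitable serious step. Otherwise bisect $[0,t_I]$, keeping intervals $[a_j,b_j]$ with $h(a_j)\le0<h(b_j)$. If this goes on forever, the intervals shrink to a point $t^*$ with $h(t^*)=0$ and $b_j>t^*$. Hence $f'(x_k+t^*d_k;d_k)\ge-cw_k$.

Let $\xi^j$ and $\beta^j$ belong to the trial $b_j$. Semismoothness gives $-d_k^\top\xi^j\le(\varepsilon_R-\varepsilon_A)w_k$ for large $j$. Such a trial satisfies (3) unless $\beta^j>\varepsilon_Aw_k$. If $t^*=0$, then $\beta^j\to0$, so (3) eventually holds. If $t^*>0$, then (2) holds strictly at $t^*$, and hence at $b_j$ for large $j$. A trial with $\beta^j>\varepsilon_Aw_k$ is then a suitable serious step. ∎

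## 5. Counterexamples

Each example below violates exactly one of the restrictions in Theorem 4.4. In all of them

$$
n=1,\qquad\varepsilon=0,\qquad x_1=0,\qquad f(0)=0,\qquad f'(0)=-1,
$$

so that $d_1=w_1=1$. We prescribe $f$ only on a few disjoint intervals or points. Any $C^\infty$ extension with $f(x)=x^2$ for $|x|\ge2$ will do. Such a function is semismooth and has bounded level sets, as [5] requires.

For $b\in(0,1)$, let $P_b=\{(\xi,\beta):\beta\ge b(1+\xi)\}$ and $z_b=(-b,\,b-b^2)$. The points $(-1,0)$ and $z_b$ lie on the boundary line of $P_b$. The identity

$$
\xi^2+2\beta=(2b-b^2)+(\xi+b)^2+2\big(\beta-b(1+\xi)\big)
$$

shows that $z_b$ is the unique minimizer of $\xi^2+2\beta$ on $P_b$, with value $2b-b^2$. Thus, when $D_k^+=1$, *Step 8 returns $z_b$ whenever its three pairs lie in $P_b$ and their convex hull contains $z_b$.*

**Example 5.1 (endless concave null steps).** Take the parameters of the experiments in [5]:

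$$
\varepsilon_L=\gamma=10^{-4},\qquad\varepsilon_R=1/4,\qquad\mu_{\min}=10^{-10},\qquad\mu_{\max}=1 .
$$

Let $f(x)=-x-x^2$ on $[-1/2,1/2]$, and let $f(1)=1/5$ and $f'(1)=0$.

The number $h_k=pD_k^++(1-p)D_k^-$ in Step 10 decreases to zero as $p$ decreases to its infimum. We assume only that $0<h_k\le10^{-4}$. This covers the choice $h_k=\mu_{\min}$, and every $p$ that exceeds the infimum by at most $5\cdot10^{-5}$.

The first trial fails (2). It has $\alpha_2=-1/5$ and $(\xi_2,\beta_2)=(0,1/5)$, so it passes (3). This pair lies on the boundary of $P_{1/5}$. Hence Step 8 returns $z_{1/5}$, Step 9c keeps $D^+=1$, and $w_2=9/25$.

Suppose that iteration $k$ starts from this state. Then $d:=d_k=h_k/5\in(0,2\cdot10^{-5}]$, and (2) fails because

$$
f(d)=-d-d^2>-3.6\cdot10^{-5}=-\varepsilon_Lw_k .
$$

Moreover, $\alpha_{k+1}=-d^2<0$ and $(\xi_{k+1},\beta_{k+1})=(-1-2d,\,d^2)\in P_{1/5}$. Test (3) reads $d+3d^2\le9/100$ and holds. So Step 8 returns $z_{1/5}$ again, and Step 9c follows. By induction $x_k=0$ for all $k$, although $f'(0)=-1$. The line search is never called.

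**Example 5.2 ($\varepsilon_R>1/2$).** Let $\varepsilon_R\in(1/2,1)$ and $\varepsilon_L\in(0,1/2)$ be arbitrary. Put

$$
b=\min\{1/2,\ 2-1/\varepsilon_R\},\qquad q=b^{-2}-1,\qquad\gamma=1/b,\qquad\mu_{\min}=1,\qquad\mu_{\max}=2 .
$$

Let $f(b)=f'(b)=0$ and $f(1)=f'(1)=q$.

The first trial fails (2). It has $\alpha_2=0$ and $(\xi_2,\beta_2)=(q,1/b)$, and it passes (3) because $1/b\le q$. This pair lies on the boundary of $P_b$, so Step 8 returns $z_b$. Step 9a uses $s/u=b^2<\mu_{\min}$ and gives $D_2^+=1$.

From this state, $d_k=b$ and $w_k=2b-b^2$. The trial fails (2), and it has $\alpha_{k+1}=0$ and $(\xi_{k+1},\beta_{k+1})=(0,b)\in P_b$. Test (3) reads $b\le\varepsilon_R(2b-b^2)$, which holds by the choice of $b$. So Step 8 returns $z_b$, and Step 9b reproduces the state. Again $x_k=0$ for all $k$.

Neither Step 7 nor Step 10 is executed here. This example therefore refutes [5, Theorem 4.8] however those two steps are interpreted.

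**Example 5.3 (no safeguard in the line search).** Take $\varepsilon_L=1/4$, $\varepsilon_R=1/2$, $\gamma=1$ and $\mu_{\min}<1<\mu_{\max}$. Let $f(x)=-x$ on $[-1/4,1/4]$ and $f(x)=-1/8$ on $[3/4,5/4]$.

Suppose that $k=m$, $x_k\in[0,1/8)$ and $D_k^+=1$. Then $d_k=w_k=1$. The trial with $t=1$ has $\alpha_{k+1}=1/8-x_k>0$ and $(\xi_{k+1},\beta_{k+1})=(0,1)$, and it fails both tests. The stored pair is $(s,u)=(1,1)$, so $D^+$ remains $1$. Without Assumption 2, Step 7 may accept $t_k=2^{-k-3}$, which satisfies (2). Then $x_k\to1/8$, where $f'=-1$.

**Example 5.4 ($\gamma=0$ for nonconvex $f$).** Take $\gamma=0$, $\varepsilon_R\le1/2$ and $f(1)=f'(1)=0$. The first iteration is a null step with $(\xi_2,\beta_2)=(0,0)$. Hence $w_2=0$, and the method stops at the nonstationary point $0$.

*Remark 3.* The first two examples locate the gap in [5]. The proof of Lemma 4.7 there ends by appealing to the null step argument of [9]. That argument needs the direction in (3) to be formed with the matrix that appears in $\varphi_k$, which fails after Step 10. It also needs a bound on $\varepsilon_R$ that the data of [5] do not impose.

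## 6. Conclusions

The convergence of the SMDB comes down to two facts. A half-space keeps $w_k$ away from zero near a nonstationary point, while the serious and null step tests make $w_k$ arbitrarily small near an accumulation point as long as convex directions keep occurring.

For convex objectives this proves the theorem of [5] as printed. For nonconvex objectives the printed statement is false. It becomes true, for all locally Lipschitz functions and without a level set assumption, when $\gamma>0$, $\varepsilon_R\le1/2$, short serious steps are safeguarded, and consecutive concave directions are capped. None of these four conditions can be omitted.
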